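# A Sharp Aperture Threshold for Safe Attitude Control on SO(3) with Moving Keep-Out Cones: One Sensor or Narrow Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a family of keep-out cones may be if a rigid body is to avoid all of them, however they move and overlap. The cones move sufficiently slowly, and the body starts at rest in a suitable attitude. For one sensor and any number of cones with half-angles up to 90°, safety can be guaranteed if and only if the half-angles sum to less than 180°. The same threshold is exact for any number of sensors, in the worst case over their mountings, provided every half-angle is below an absolute constant. Below the threshold, any control bound exceeding the disturbance bound suffices, and no preview is needed. At or above it, an arbitrarily slow motion of the cones defeats every attitude trajectory. For several sensors with wide cones, we obtain only an explicit sufficient condition.

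## I. Introduction

Telescopes and star trackers must be kept away from bright objects while a spacecraft rotates. Each pair of a sensor and an object removes a solid tube from the special orthogonal group SO(3). As the objects move, the tubes may overlap, divide the safe attitudes into separate regions, and close some of these regions. A vehicle in such a region will violate a constraint regardless of its actuators.

Potential functions are a common tool for fixed constraints [1], [2]. Kulumani, Poole, and Lee [1] construct a logarithmic barrier on SO(3), with the aim of handling any number of cones under unknown disturbances. Almost global stabilization on spheres is established in [3], [4]. However, those guarantees assume that the forbidden regions are separated.

Moving constraints appear in [5]. Two moving cones are treated in [6], and a soft version of one moving cone is treated in [7]. The feasibility of a given collection of barrier functions can be examined as in [8]. These methods do not say for which cone sizes a safe attitude motion must exist. This question comes first in design, since the half-angles are fixed by the instruments while the directions change throughout a mission.

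Related questions arise in geometry. Zones covering a sphere have total width at least $\pi$ [9], [10], but moving cones can trap a vehicle without ever covering SO(3). Closest to our argument is the solution of the isoperimetric problem in $\mathbb{RP}^3\cong\mathsf{SO}(3)$ by Ritoré and Ros [11], which yields the least area of a surface sweeping this space [12]. Applied directly to the boundaries of narrow tubes, it guarantees safety only up to a total half-angle of about $2$ radians.

This paper shows that the exact threshold is $\pi$ in two settings: one sensor with half-angles up to $\pi/2$, and arbitrarily many sensors with half-angles below an absolute constant. In the second setting the threshold refers to the worst mounting. Neither setting restricts the number of cones or their overlaps. The main geometric result is that narrow tubes with total half-angle below $\pi$ always leave one connected component holding more than half of the safe volume.

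Furthermore, we construct a bounded control that follows the appropriate component when the cones move slowly enough. The constant bounding the half-angles and the admissible speed are obtained by compactness, and we do not compute them.

## II. Problem Formulation

### A. Attitude Dynamics

As in [1], the attitude $R\in\mathsf{SO}(3)$ and the body angular velocity $\Omega$ satisfy

$$
J\dot\Omega+\Omega\times J\Omega=u+d,\qquad \dot R=R\hat\Omega. \tag{1}
$$

Here $\hat xy=x\times y$, the inverse of the hat map is $\vee$, and the inertia matrix $J$ has extreme eigenvalues $0<\lambda_m\le\lambda_M$. The control and the unknown disturbance obey

$$
\|u\|\le\bar u,\qquad \|d\|\le\bar d<\bar u .
$$

Distance on SO(3) is the rotation angle, and $\mu$ is the Haar measure of total mass one.

### B. State Inequality Constraints

The $i$-th constraint has a sensor direction $r_i\in\mathsf S^2$ in the body frame, a forbidden inertial direction $v_i\in\mathsf S^2$, and a fixed half-angle $\theta_i\in(0,\pi/2]$. It requires

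$$
r_i^TR^Tv_i<\cos\theta_i,\qquad i=1,\dots,m. \tag{2}
$$

Its *margin* is $\angle(Rr_i,v_i)-\theta_i$. The attitudes violating it form the closed tube $T_i$ of radius $\theta_i$ about the closed geodesic $\{R:Rr_i=v_i\}$, called its *core*. We write

$$
\Theta=\theta_1+\dots+\theta_m .
$$

A *placement* is a list $c=(r_i,v_i)_{i=1}^m$. Let $\mathcal C$ be the compact space of placements, where distance is the largest angle between corresponding vectors. The subset $\mathcal C_1$ on which $r_1=\dots=r_m$ describes one sensor. The safe set is $F(c)=\mathsf{SO}(3)\setminus\bigcup_iT_i$.

A motion $c(t)$ has *speed at most* $\omega$ if it is $\omega$-Lipschitz. Body-fixed sensors are the case of constant $r_i$. The objective is to satisfy (2) for all time, without knowing the future of $c(t)$.

## III. Attitude Control on SO(3) with Moving Constraints

**Theorem 1 (Aperture Threshold).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that either*

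*(a) $\mathcal D=\mathcal C_1$, or*

*(b) $\mathcal D=\mathcal C$ and $\max_i\theta_i\le\varepsilon_0$.*

*For every initial placement in $\mathcal D$, the following are equivalent.*

*(i) $\Theta<\pi$.*

*(ii) There are an initial attitude at rest, a speed $\omega>0$, and a causal controller with $\|u\|\le\bar u$ that maintains (2) for every motion in $\mathcal D$ of speed at most $\omega$ and every disturbance with $\|d\|\le\bar d$.*

In case (b), $\Theta<\pi$ is therefore sufficient for every fixed mounting of the sensors. Necessity uses aligned sensors, so a particular mounting may tolerate more. The theorem follows from the four propositions below.

### A. Necessity

**Proposition 1 (Sweeping Motion).** *If $\Theta\ge\pi$, then for every $\omega>0$ there is a motion in $\mathcal C_1$, with a body-fixed sensor and speed at most $\omega$, during which every continuous attitude trajectory violates (2).*

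*Proof.* See Appendix A. ∎

Any initial placement can be moved slowly to the start of this motion. Hence (ii) implies (i).

### B. Principal Component of the Safe Set

The safe set may be disconnected even when $\Theta$ is very small, since three narrow cones can surround a sensor. We therefore need a consistent choice among its components.

A *principal selection* on a compact set $\mathcal D\subset\mathcal C$ assigns to each $c\in\mathcal D$ a connected component $K(c)$ of $F(c)$ such that $\{(c,R):R\in K(c)\}$ is open in $\mathcal D\times\mathsf{SO}(3)$. This is a continuous counterpart of a haven in graph searching [13].

**Proposition 2 (One Sensor).** *If $\Theta<\pi$, there is a principal selection on $\mathcal C_1$.*

*Proof.* See Appendix B. ∎

With several sensors the tubes may be skew or linked, and the problem no longer reduces to the two-sphere. We select a component by its volume.

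**Proposition 3 (Several Sensors).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Suppose that either*

*(i) $\Theta<\pi$ and $\max_i\theta_i\le\varepsilon_0$, or*

*(ii) $\sum_i(1+\sin\theta_i-\cos\theta_i)<2$.*

*Then for every $c\in\mathcal C$, a component $K(c)$ of $F(c)$ satisfies*

$$
\mu(K(c))>\tfrac12\,\mu(F(c)). \tag{3}
$$

*These components form a principal selection on $\mathcal C$.*

*Proof.* See Appendix C. ∎

The constant $\pi$ cannot be improved. When $\Theta=\pi$, cones for one sensor can cover the equator and divide the safe set into two halves of equal volume.

The proof of (i) has two parts. A flux estimate shows that any nearly balanced barrier must lie close to a Clifford torus and consist mostly of nearly parallel tubes. A second-order estimate near that torus then shows that $\Theta\ge\pi$, with no error term.

### C. Attitude Control with Bounded Moment

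For a reference $R_*(t)$ and positive constants $k,\gamma$, define

$$
e_R=\tfrac12(R_*^TR-R^TR_*)^\vee,\qquad s=\Omega+ke_R,\qquad u=-\frac{\bar u\,s}{\max\{\|s\|,\gamma\}}. \tag{4}
$$

**Proposition 4 (Attitude Control).** *Let $K$ be a principal selection on $\mathcal D$, let $c(0)\in\mathcal D$, and let $R(0)\in K(c(0))$ and $\Omega(0)=0$. Suppose that a desired attitude $R_d$ belongs to $K(c)$ for all $c$ in a compact, possibly empty, set $\mathcal D_d\subset\mathcal D$.*

*For every sufficiently small $\delta>0$, there are $k,\gamma,T>0$ and a causal rule generating $R_*$ from the samples $c(jT)$ with the following properties. For every motion in $\mathcal D$ of speed at most $\delta/T$ and every admissible disturbance:*

*(i) the control (4) keeps all margins at least $\delta$;*

*(ii) if $c(t)\in\mathcal D_d$ for $t\ge t_0$, then $R(t)$ is within $\delta$ of $R_d$ for $t\ge t_0+2T$.*

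*Proof.* See Appendix D. ∎

The rule consults a finite table of maneuvers. Propositions 2–4 show that (i) implies (ii) in Theorem 1.

## IV. Examples

The simulation in [1] uses one sensor and half-angles of 40°, 40°, 40°, and 20°. Their sum is 140°, so safety can be maintained for all sufficiently slow motions of these cones. A fifth cone can be added with the same guarantee exactly when its half-angle is below 40°.

For arbitrarily mounted sensors and a common half-angle $\theta\le\varepsilon_0$, the largest number of constraints that can always be tolerated is $\lceil\pi/\theta\rceil-1$.

For three cones of 30°, the sum in Proposition 3(ii) is less than $1.91$. They can therefore be tolerated with any mounting.

## V. Conclusions

We have shown that a total half-angle of $\pi$ separates guaranteed safety from possible capture by slowly moving cones. This holds for one sensor, and in the worst case over mountings for any number of sensors with sufficiently narrow cones. We have not determined the exact threshold for several sensors with wide cones. Explicit bounds on $\varepsilon_0$, on the admissible speed, and on the size of the maneuver table also remain open.

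## Appendix

### A. Proof of Proposition 1

Since $2\Theta\ge2\pi$, there are longitudes $\xi_i$ such that the arcs $[\xi_i-\theta_i,\xi_i+\theta_i]$ cover the circle. Let $v_i(t)$ have longitude $\xi_i$ and colatitude $\omega t$, for $0\le t\le\pi/\omega$.

The distance between two points on a parallel is at most their difference in longitude. Thus the cones cover the parallel of colatitude $\omega t$. By the intermediate value theorem, the sensor direction $R(t)r$ lies on that parallel at some time. ∎

### B. Proof of Proposition 2

Let $D_i\subset\mathsf S^2$ be the closed cap with center $v_i$ and radius $\theta_i$. Let $U=\bigcup_iD_i$, and let $\Gamma$ be the intersection graph of the caps. Draw each edge $ij$ as the shortest arc from $v_i$ to $v_j$. This arc lies in $U$ and has length at most $\theta_i+\theta_j<\pi$.

Each simple cycle $C$ of $\Gamma$ gives a closed polygon $\gamma_C$ of length at most $2\Theta<2\pi$. A closed spherical curve shorter than $2\pi$ lies in an open hemisphere [14].

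For $x\notin\gamma_C$, let $p_C(x)$ be the intersection number, modulo two, of $\gamma_C$ with a path from $x$ to a closed hemisphere disjoint from $\gamma_C$. It is well defined because any two closed hemispheres meet. Set

$$
K_0=\{x\notin U:\ p_C(x)=0\text{ for every simple cycle }C\}.
$$

This is a union of components of $\mathsf S^2\setminus U$.

*Additivity.* Three internally disjoint paths with common endpoints form three cycles $C_1,C_2,C_3$. Each path is counted twice, so $p_{C_1}+p_{C_2}+p_{C_3}$ is constant off the polygons. Any three closed hemispheres have a common point, where all three terms vanish. Hence

$$
p_{C_1}+p_{C_2}+p_{C_3}=0\pmod 2. \tag{5}
$$

*The set $K_0$ is nonempty.* Consider a component of $\Gamma$ with total half-angle $\Theta'$. Choose a spanning tree and give edge $ij$ length $\theta_i+\theta_j$. The tree distance between $i$ and $j$ is at most $2\Theta'-\theta_i-\theta_j$. Thus the balls of radii $\Theta'-\theta_i$ about the vertices meet pairwise. By the Helly property of trees, they have a common point.

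Let $z\in\mathsf S^2$ be its image under the drawing, which does not increase lengths. All caps of this component lie in the cap $D'$ with center $z$ and radius $\Theta'$.

For an edge $ij$ outside the tree, the closed walk from $z$ to $i$, across $ij$, and back to $z$ has length at most $2\Theta'$. It lies in an open hemisphere containing $z$. Therefore $p_C(-z)=0$ for each cycle with exactly one edge outside the tree.

If a cycle has several such edges, deleting them leaves several pieces. A shortest tree path between two distinct pieces has no interior vertex on the cycle. It splits the cycle into two cycles, each with fewer edges outside the tree. By (5) and induction, $p_C(-z)=0$ for every cycle of this component. The same then holds throughout the connected set $\mathsf S^2\setminus D'$.

The caps $D'$ of all components have total normalized area

$$
\sum\sin^2(\Theta'/2)\le\sin^2(\Theta/2)<1 .
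$$

Any point outside all of them belongs to $K_0$.

*The set $K_0$ is connected.* The caps are simply connected and their nonempty pairwise intersections are connected. Hence the polygons $\gamma_C$ generate $H_1(U;\mathbb Z_2)$. By Alexander duality, points in different components of $\mathsf S^2\setminus U$ have different values of some $p_C$.

Since $R\mapsto Rr$ is a circle bundle, $K(c)=\{R:Rr\in K_0\}$ is a component of $F(c)$. A small change of $c$ creates no new edge of $\Gamma$ and moves the remaining polygons only slightly. The conditions defining $K(c)$ therefore persist under small changes of $(c,R)$. ∎

### C. Proof of Proposition 3

Suppose first that (3) holds for every $c$. Given $R\in K(c)$, choose a compact connected subset of $K(c)$ that contains a neighborhood of $R$ and has volume greater than $\mu(F(c))/2$. It stays safe for nearby placements, and $\mu(F(c))$ is continuous in $c$. Thus $K$ is a principal selection, and it remains to prove (3).

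We use the compactness theorem, the structure of the reduced boundary, and the relative isoperimetric inequality for sets of finite perimeter [15]. Let $P$ denote perimeter, normalized in the same way as $\mu$. Then

$$
\mu(T_i)=\tfrac12(1-\cos\theta_i),\qquad P(T_i)=\tfrac12\sin\theta_i .
$$

Ritoré and Ros [11] proved that every isoperimetric region in $\mathbb{RP}^3$ is a ball, the complement of a ball, or a tube about a closed geodesic. It follows that

$$
P(G)\ge\mu(G)\qquad\text{if }0<\mu(G)\le\tfrac12, \tag{6}
$$

with equality only for a tube of radius $\pi/2$.

Indeed, tubes satisfy $P=\sqrt{\mu(1-\mu)}$. A ball of radius $a$ has $\mu=(a-\sin a)/\pi$ and $P=(1-\cos a)/\pi$. At half volume $a>2.2$, so $P>1/2$ there and for all larger balls. For smaller balls $P-\mu>0$, since this difference starts at zero, increases, and then decreases.

Assume that (3) fails. The finitely many components of $F$ can be divided into three groups $G_1,G_2,G_3$, each of volume at most $\mu(F)/2$. To do so, list the components and split the list before and after the one at which the accumulated volume first exceeds half.

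Almost every point of a tube boundary borders at most one group. Hence

$$
1-\tfrac12\sum_i(1-\cos\theta_i)\le\mu(F)\le\sum_lP(G_l)\le\tfrac12\sum_i\sin\theta_i . \tag{7}
$$

This proves case (ii).

For case (i), suppose that there is a sequence of systems with $\Theta<\pi$ and $\varepsilon=\max_i\theta_i\to0$ for which (3) fails. We suppress the sequence index and pass to subsequences freely.

#### Step 1: The limiting barrier is a torus

By (7), the groups converge in $L^1$ to a partition $G_1^\infty,G_2^\infty,G_3^\infty$ of SO(3), with volumes at most $1/2$. The measures $\sum_i\theta_i\delta_{(r_i,v_i)}$ converge weakly to a measure $\nu$ of mass at most $\pi$. Let $\tau_{r,v}$ be the uniform probability measure on $\{Rr=v\}$, and put

$$
\sigma=\frac1{2\pi}\int\tau_{r,v}\,d\nu(r,v).
$$

The boundary of $T_i$ consists of the points $\exp(\theta_i\hat n)R'$, where $R'$ is on the core and $n\perp v_i$ is a unit vector. Its normal in the inertial frame is $n$, and its perimeter measure is uniform in $(n,R')$.

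For a fixed vector $X$, the mean over $n$ of the positive part of $X\cdot n$ is at most $\|X\|/\pi$. Thus, for every smooth vector field $X$, the divergence theorem gives

$$
\int_{G_l}\operatorname{div}X\,d\mu\le\sum_i\frac{\sin\theta_i}{2}\left(\frac1\pi\int\|X\|\,d\tau_{r_i,v_i}+C_X\theta_i\right).
$$

In the limit, the perimeter measure of each $G_l^\infty$ is at most $\sigma$.

A set has density $1/2$ on its reduced boundary, so no point lies on all three reduced boundaries. By (6),

$$
1=\sum_l\mu(G_l^\infty)\le\sum_lP(G_l^\infty)\le2\sigma(\mathsf{SO}(3))\le1 .
$$

Equality holds throughout. Two of the limiting groups are therefore complementary tubes of radius $\pi/2$, and $\sigma$ is the perimeter measure of their common boundary. In suitable body and inertial frames, that boundary is the Clifford torus

$$
S=\{R:e_3\cdot Re_1=0\}.
$$

Consequently $\nu$ has mass $\pi$, has no atoms, and is supported on pairs whose core lies in $S$.

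#### Step 2: Coordinates and normalization

Write

$$
R=\exp(\phi\hat e_3)\exp(-h\hat e_2)\exp(\psi\hat e_1),\qquad d\mu=\frac{\cos h}{8\pi^2}\,d\phi\,dh\,d\psi ,
$$

so that $\sin h=e_3\cdot Re_1$. A *slice* is a cylinder on which $\psi$ is constant. A *meridian* is a curve on which $(\phi,\psi)$ is constant. The *shadow* of a set is its projection to the $(\phi,\psi)$-torus, and $\langle\cdot\rangle$ is the mean over this torus.

Replacing $(r_i,v_i)$ by $(-r_i,-v_i)$ if necessary, assume that $\alpha_i=\angle(r_i,e_1)\le\pi/2$. Let $\beta_i$ and $\xi_i$ be the latitude and longitude of $v_i$. Along the core, with a suitable arclength parameter $t$,

$$
\sin h=\cos\alpha_i\sin\beta_i+\sin\alpha_i\cos\beta_i\cos t. \tag{8}
$$

The maximum of $|\sin h|$ on the core is $\sin(\alpha_i+|\beta_i|)$, which vanishes on the support of $\nu$.

Fix a small $\eta>0$ and divide the indices into three sets:

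- $\mathcal I_1$, where $\alpha_i+|\beta_i|\le\eta$;
- $\mathcal I_2$, where $\alpha_i+|\beta_i|\ge\pi-\eta$;
- $\mathcal I_3$, the remaining indices.

The first two consist of tubes near the two families of coordinate circles in $S$. Let $\Theta_1,\Theta_2$ be their total half-angles. The isometry $R\mapsto R^T$ exchanges their roles, so we may assume that $\Theta_1\ge\Theta_2$.

**From now on, unmarked sums run over $\mathcal I_1$.** The direction of $\sum\theta_ir_i$ tends to $e_1$. Since $\nu$ has no atoms, the limit of $\sum\theta_iv_iv_i^T$ has kernel exactly $\mathbb Re_3$. We may therefore rotate the frames by angles tending to zero so that the vector is parallel to $e_1$ and the matrix has eigenvector $e_3$. The index sets are kept unchanged.

Write $\exp(\psi\hat e_1)r_i=(x_i,y_i(\psi),z_i(\psi))$. Then

$$
\sum\theta_iz_i(\psi)=0,\qquad \sum\theta_i\sin\beta_i\cos\beta_i\,(\cos\xi_i,\sin\xi_i)=0. \tag{9}
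$$

Also $\langle z_i\rangle=0$ and $\langle z_i^2\rangle=\frac12\sin^2\alpha_i$. Define

$$
q_i=\alpha_i^2+\beta_i^2,\quad Q=\sum\theta_iq_i,\quad w=\pi-\Theta_1-\Theta_2,\quad E=Q+w .
$$

By Step 1, $E\to0$. Since $\Theta<\pi$, we have $E\ge w>0$, and $\mathcal I_3$ has total half-angle less than $w$. We will obtain the contradiction $E=O(\eta E)$.

All constants in $O(\cdot)$ are absolute, and in particular independent of $\eta$. Statements hold far enough along the sequence, depending on $\eta$. We may thus assume that $\varepsilon,\sqrt E<\eta^3/2$, that the tubes of $\mathcal I_1\cup\mathcal I_2$ lie in $|h|<2\eta$, and that $\sin(\alpha_i+|\beta_i|)\ge\eta/2$ on $\mathcal I_3$.

#### Step 3: Two large components

Let $b$ be either $2\eta$ or $\eta^3$. Let $w_b$ be the total half-angle of the tubes meeting $\{|h|>b\}$. By Step 1, $w_b\to0$.

Every union $G$ of components of $F$ has perimeter at most $w_b/2$ inside $M=\{h>b\}$. The relative isoperimetric inequality gives

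$$
\min\{\mu(M\cap G),\mu(M\setminus G)\}\le C_bw_b^{3/2}.
$$

Add the components one at a time. Since $\mu(F)\to1$, some addition changes $M\cap G$ from nearly empty to nearly all of $M$. Applying the inequality to the added component $A$ gives

$$
\mu(\{h>b\}\setminus A)\le C_bw_b^{3/2}. \tag{10}
$$

Similarly, one component $B$ fills $\{h<-b\}$. These components are the same for both values of $b$. They are distinct because no component has volume above $1/2$.

Averaging over $h$ gives a level $b'\in[b,2b]$ such that

$$
R(\phi,b',\psi)\in A,\qquad R(\phi,-b',\psi)\in B \tag{11}
$$

outside a set of $(\phi,\psi)$ of measure $o(w_b)$.

#### Step 4: Cross sections

Fix $i\in\mathcal I_1$ and a slice. Put $p=e_3\cdot Rr_i=x_i\sin h+z_i\cos h$. On $|h|<10\eta$, the map $(\phi,h)\mapsto Rr_i$ is a diffeomorphism onto a band containing the forbidden cap. It pulls the spherical metric back to

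$$
d\phi^2+dh^2-(p\,d\phi-y_i\,dh)^2. \tag{12}
$$

The preimage $(\phi_i(\psi),h_i(\psi))$ of $v_i$ satisfies

$$
h_i=\beta_i-z_i+O(\eta^2\sqrt{q_i}),\quad \phi_i=\xi_i+O(\eta),\quad \phi_i'=O(\alpha_i). \tag{13}
$$

Take a point $(\phi,h)$ of the cross section of $T_i$. Pull back the arc from $v_i$ to its image, which has length at most $\theta_i$. Let $H=O(\varepsilon)$ be the largest deviation of $h$ from $h_i$ on this path.

Along the path $|p|\le|\beta_i|+H$, so

$$
(p\,d\phi-y_i\,dh)^2\le\tfrac32p^2d\phi^2+3y_i^2dh^2\le(2\beta_i^2+6H^2)\,d\phi^2+3\alpha_i^2\,dh^2 .
$$

It follows from (12) that

$$
\begin{aligned}
\theta_i^2&\ge(1-2\beta_i^2-6H^2)(\phi-\phi_i)^2+(1-3\alpha_i^2)H^2\\
&\ge(1-2\beta_i^2)\left[(\phi-\phi_i)^2+\tfrac34(h-h_i)^2\right].
\end{aligned}
$$

Equip each slice with the flat metric $d\phi^2+\frac34dh^2$. The cross section then lies in the disc with center $(\phi_i,h_i)$ and radius

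$$
\rho_i=\theta_i\left(1+\tfrac54\beta_i^2\right). \tag{14}
$$

In particular, the shadow of $T_i$ lies in the strip $|\phi-\phi_i(\psi)|\le\rho_i$.

By symmetry, the core of a tube $j\in\mathcal I_2$ is a graph $(h_j(\phi),\psi_j(\phi))$ with slopes $O(\eta)$. Its shadow lies in a strip $|\psi-\psi_j(\phi)|\le(1+O(\eta))\theta_j$.

#### Step 5: The second family is small

Use $b=2\eta$, for which $w_b\le w$. Let $\chi_i,\chi_j$ be the indicators of the strips, and set

$$
N_1=\sum\chi_i,\qquad N_2=\sum_{\mathcal I_2}\chi_j,\qquad N=N_1+N_2 .
$$

A tube of radius $\theta$ is covered by $O(1/\theta)$ balls of radius $2\theta$. Thus the parts of the tubes of $\mathcal I_3$ in $|h|\le b'$ have shadows of total measure $O(w)$.

Every meridian segment satisfying (11) meets a tube. Hence $N\ge1$ outside a set of measure $O(w)$. Since $\langle N\rangle\le1+O(Q+\eta\Theta_2)$,

$$
D:=\langle|N-1|\rangle=O(E+\eta\Theta_2). \tag{15}
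$$

We next show that two transverse families cannot share such an efficient covering. The idea is related to the rigidity of two incompatible gradients [16].

Put $g_1=\sum\phi_i'\chi_i$ and $g_2=\sum_{\mathcal I_2}\psi_j'\chi_j$. As distributions, $\partial_\psi N_1=-\partial_\phi g_1$ and $\partial_\phi N_2=-\partial_\psi g_2$. Therefore

$$
(\partial_\phi^2+\partial_\psi^2)N_2=\partial_\psi^2(N-1)+\partial_\phi\partial_\psi(g_1-g_2). \tag{16}
$$

By (13), the part of $g_1$ on $\{N_1\le1\}$ has squared $L^2$ norm $O(Q)$. On the complement $N_1\le2(N-1)$, so the remaining part has $L^1$ norm $O(\eta D)$. Also $\|g_2\|_{L^1}=O(\eta\Theta_2)$.

Equation (16) expresses $N_2-\langle N_2\rangle$ through second-order Riesz transforms on the torus. These operators are bounded on $L^2$ and are of weak type $(1,1)$ [17]. The set where $|N_2-\langle N_2\rangle|\ge1/4$ thus has measure $O(Q+D+\eta\Theta_2)$.

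Since $\Theta_2\le\pi/2$, we have $\langle N_2\rangle\le3/4$, so this set contains $\{N_2\ge1\}$. Moreover, $\langle N_2\rangle$ exceeds the normalized measure of $\{N_2\ge1\}$ by at most $D$. With (15), this gives $\Theta_2=O(E+\eta\Theta_2)$. For small $\eta$,

$$
\Theta_2=O(E),\qquad D=O(E). \tag{17}
$$

#### Step 6: Balance of volumes

Continue with $b=2\eta$. Call a meridian segment $|h|\le b'$ *regular* if it satisfies (11), has $N_1=1$, and meets no tube outside $\mathcal I_1$. By (17), the other segments have measure $O(E)$. A regular segment consists of a part in $B$, one chord of a tube, and a part in $A$.

Together with (10), this shows that the components other than $A$ and $B$ have total volume $O(E)$. Since (3) fails,

$$
\mu(A)-\mu(B)=O(E).
$$

If a meridian meets $T_i$ in the chord $[h^-,h^+]$, put $f_i=\frac12(\sin h^++\sin h^-)$. Put $f_i=0$ off the shadow of $T_i$. A regular segment through $T_i$ contributes $-f_i$ to $\mu(A)-\mu(B)$.

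The regions $|h|>b'$ cancel up to $o(w)$ by (10). The integral of $N_1$ over the irregular segments is $O(E)$ by (17). Hence $\sum\langle f_i\rangle=O(E)$.

Along a meridian, $v_i\cdot Rr_i$ is a constant plus a sinusoid in $h$. The midpoint of the chord is its maximum point,

$$
\arctan\frac{\tan\beta_i}{\cos(\xi_i-\phi)}-\arctan\frac{z_i}{x_i}.
$$

On the shadow, therefore, $f_i=\beta_i-z_i+O(\eta^2\sqrt{q_i})$. By (12), the shadow has length $2\theta_i(1+O(\eta))$ for each $\psi$. Thus

$$
\pi\langle f_i\rangle=\theta_i\beta_i+O(\eta\theta_i\sqrt{q_i}).
$$

Summing, and using $\sum\theta_i\sqrt{q_i}\le\sqrt{\pi Q}$, we obtain

$$
\sum\theta_i\beta_i=O(\eta\sqrt E). \tag{18}
$$

#### Step 7: A closed chain in each slice

Now use $b=\eta^3$. A tube of $\mathcal I_1$ meeting $\{|h|>b\}$ has $q_i\ge\eta^6/8$. Hence $w_b\le C_\eta E$, and the exceptional set in (11) has measure $o(E)$.

In each slice, supplement the discs (14) by closed *auxiliary discs* covering three sets.

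1. *The exceptional points on the circles $h=\pm b'$.* These form finitely many arcs and points. The mean over $\psi$ of the total radius needed is $o(E)$.

2. *The cross sections of the tubes $j\in\mathcal I_2$.* Each is semialgebraic of bounded complexity, so its projection to the $\phi$-circle can be divided into $O(1)$ arcs of length at most one. The part over an arc of length $l$ fits in a disc of radius $(1+O(\eta))l/2+O(\theta_j)$. By Step 4, the mean total length of these arcs is at most $2(1+O(\eta))\theta_j$. The cross section is nonempty for only an $O(\eta)$ fraction of the slices. The mean total radius is therefore at most $(1+O(\eta))\theta_j$.

3. *The cross sections in $|h|\le b'$ of the tubes $j\in\mathcal I_3$.* If the core meets $|h|\le3\eta^3$, the coefficient of $\cos t$ in (8) is at least $\eta/5$. The part of the core in this band then consists of at most two arcs of length $O(\eta)$. The relevant part of the tube is covered by $O(\eta/\theta_j)$ balls of radius $2\theta_j$. Each ball meets an $O(\theta_j)$ fraction of the slices, so the mean total radius is $O(\eta\theta_j)$.

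All discs can be taken with radius at most one and center in $|h|=O(\eta)$. By (17), the total auxiliary radius $a(\psi)$ satisfies

$$
\langle a\rangle\le\Theta_2+O(\eta E). \tag{19}
$$

The discs separate the two ends of the flat cylinder. Indeed, a path across the band either has an exceptional endpoint, or joins $B$ to $A$ and meets a tube.

Their union thus contains a loop of nonzero winding number. The discs are simply connected, with connected pairwise intersections, so this loop deforms to a closed walk through their centers. Decomposing the walk into simple cycles gives a cyclic chain of *distinct* discs, with consecutive discs intersecting, whose polygon of centers has nonzero winding number.

Let $L$ be twice the sum of the radii in this chain, so that $L\ge2\pi$. Let $\kappa$ be the sum of the radii (14) not used in it, and put

$$
Y=L/2-\pi+\kappa .
$$

Then $Y\le\sum\rho_i+a(\psi)-\pi$. By (14) and (19), the mean of this upper bound is at most

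$$
-w+\tfrac54\sum\theta_i\beta_i^2+O(\eta E). \tag{20}
$$

#### Step 8: The length of the chain

We claim that in every slice

$$
Y\ge\tfrac32\sum\theta_i(\beta_i-z_i)^2-\tfrac98\sum\theta_iz_i^2-O(\eta E). \tag{21}
$$

The proof removes the lowest Fourier modes and uses a spectral gap, as in classical isoperimetric stability arguments [18].

The claim is immediate if $Y\ge3Q$. Otherwise $L-2\pi$ and $\kappa$ are $O(Q)$. The auxiliary discs in the chain then have total radius $Y+\pi-\sum\rho_i=O(E)$.

Parametrize the polygon by $t\in\mathbb R/L\mathbb Z$, spending time $\rho+\rho'$ on an edge between discs of radii $\rho,\rho'$. Its speed is at most one. Since $L<4\pi$, we may orient it so that $\phi$ increases by exactly $2\pi$.

Use the norm $\|f\|^2=\frac12\int_0^Lf^2dt$. The inequalities $1-\dot\phi\ge\frac12(1-\dot\phi^2)\ge\frac38\dot h^2$ give

$$
L/2-\pi\ge\tfrac38\|\dot h\|^2,\qquad \phi(t)=\phi(0)+2\pi t/L+O(Q). \tag{22}
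$$

Each disc of radius $\rho$ in the chain has a parameter interval of length $2\rho$ centered at its vertex. Define step functions $\beta(t),z(t)$ equal to $\beta_i,z_i$ on the interval of $i\in\mathcal I_1$, and equal to zero on the auxiliary intervals.

On the former intervals, replacing $h$ by $h_i$ causes an error of norm $O(\varepsilon\|\dot h\|)$. The latter have total length $O(E)$, and $h=O(\eta)$ on them. By (13) and (22),

$$
\|h-(\beta-z)\|=O(\eta\sqrt E). \tag{23}
$$

Since $\kappa=O(E)$ and $q_i=O(\eta^2)$, we also have

$$
\begin{aligned}
\|\beta-z\|^2&=\sum\theta_i(\beta_i-z_i)^2+O(\eta^2E),\\
\|z\|^2&=\sum\theta_iz_i^2+O(\eta^2E).
\end{aligned} \tag{24}
$$

Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the constants and the first harmonics of period $L$. Omitting the unused discs and replacing $\theta_i$ by $\rho_i$ changes the sums in (9) and (18) by $O(\eta\sqrt E)$. On the interval of $i$, (13) and (22) give $2\pi t/L=\xi_i-\phi(0)+O(\eta)$ modulo $2\pi$.

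Hence $\Pi_0\beta$, $\Pi_0z$, and $\Pi_1\beta$ all have norm $O(\eta\sqrt E)$. By (23),

$$
\|\Pi_0h\|=O(\eta\sqrt E),\qquad \|\Pi_1h\|\le\|z\|+O(\eta\sqrt E).
$$

Parseval's identity now yields

$$
\begin{aligned}
(L/2\pi)^2\|\dot h\|^2&\ge4\|h\|^2-3\|\Pi_1h\|^2-4\|\Pi_0h\|^2\\
&\ge4\|\beta-z\|^2-3\|z\|^2-O(\eta E).
\end{aligned}
$$

Together with (22), (24), and $L/2\pi=1+O(Q)$, this proves (21).

Finally, the mean over $\psi$ of the right side of (21) is

$$
\tfrac32\sum\theta_i\beta_i^2+\tfrac3{16}\sum\theta_i\alpha_i^2-O(\eta E).
$$

Comparison with (20) gives

$$
\tfrac3{16}E\le w+\tfrac14\sum\theta_i\beta_i^2+\tfrac3{16}\sum\theta_i\alpha_i^2\le O(\eta E).
$$

Since $E>0$, this is impossible for a sufficiently small absolute $\eta$. No such sequence exists, which proves case (i). ∎

### D. Proof of Proposition 4

*Reference trajectory.* By openness and compactness, there are finitely many attitudes $R_a$ and compact sets $C_a$, whose relative interiors cover $\mathcal D$, such that $R_a\in K(c)$ for $c\in C_a$. Include $R(0)$ with a neighborhood of $c(0)$, and $R_d$ with a neighborhood of $\mathcal D_d$.

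For $c\in C_a\cap C_b$, a smooth path in $K(c)$ joins $R_a$ to $R_b$, and it remains safe for nearby placements. By compactness, finitely many paths suffice for all $a,b,c$. They have a common length bound $\Lambda$ and, for small $\delta\in(0,1)$, margins at least $4\delta$.

Reduce $\delta$ so that every closed $\delta$-ball in $\mathcal D$ lies in some $C_a$. Require also that the balls about $c(0)$ and about points of $\mathcal D_d$ lie in the sets belonging to $R(0)$ and $R_d$, respectively.

Start with $R_{a_{-1}}=R(0)$. At time $jT$, choose $a_j$ such that $C_{a_j}$ contains the $\delta$-ball about $c(jT)$, choosing $R_d$ if $c(jT)\in\mathcal D_d$. The speed bound gives $c(jT)\in C_{a_{j-1}}\cap C_{a_j}$.

During the next period, move $R_*$ at constant speed along the stored path from $R_{a_{j-1}}$ to $R_{a_j}$, or keep it fixed if the indices agree. Each $r_i$ and $v_i$ moves by at most $\delta$ in that period. Hence $R_*$ has margins at least $2\delta$, and its angular velocity satisfies $\|\Omega_*\|\le\Lambda/T$.

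*Tracking.* Choose $k$, and then $\gamma$ and $T$, so that

$$
6\lambda_Mk^2<\bar u-\bar d,\qquad \gamma\sqrt{\lambda_M/\lambda_m}+\Lambda/T<k\sin\delta .
$$

Write $R_*^TR=\exp(\vartheta\hat n)$, so that $e_R=n\sin\vartheta$. Consider the set

$$
s^TJs\le\lambda_M\gamma^2,\qquad\vartheta\le\delta,
$$

which contains the initial state. On this set, $\|\dot e_R\|\le\|\Omega\|+\|\Omega_*\|<2k$.

If $s^TJs=\lambda_M\gamma^2$, then $\|s\|\ge\gamma$, and (1) and (4) give

$$
\tfrac12\tfrac{d}{dt}(s^TJs)\le-\|s\|\left(\bar u-\bar d-6\lambda_Mk^2\right)<0 .
$$

If $\vartheta=\delta$, then

$$
\dot\vartheta=n\cdot(\Omega-\Omega_*)\le-k\sin\delta+\|s\|+\Lambda/T<0 .
$$

The set is therefore invariant, and $R$ stays within $\delta$ of $R_*$. This proves (i). Under the assumption of (ii), $R_*=R_d$ from time $t_0+2T$ onward, which proves (ii). ∎

## References

[1] S. Kulumani, C. Poole, and T. Lee, "Geometric adaptive control of attitude dynamics on SO(3) with state inequality constraints," arXiv:1602.04286, 2016.

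[2] U. Lee and M. Mesbahi, "Feedback control for spacecraft reorientation under attitude constraints via convex potentials," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 50, no. 4, pp. 2578–2592, 2014.

[3] S. Berkane and D. V. Dimarogonas, "Constrained stabilization on the n-sphere," *Automatica*, vol. 125, 2021.

[4] M. Sawant and A. Tayebi, "Dynamic constrained stabilization on the n-sphere," arXiv:2603.27382, 2026.

[5] Y. Kim, M. Mesbahi, G. Singh, and F. Hadaegh, "On the constrained attitude control problem," in *AIAA Guidance, Navigation, and Control Conference*, 2004.

[6] Q. Hu, B. Chi, and M. R. Akella, "Reduced attitude control for boresight alignment with dynamic pointing constraints," *IEEE/ASME Trans. Mechatronics*, vol. 24, no. 6, pp. 2942–2952, 2019.

[7] P. Santos, J. Reis, P. Oliveira, and C. Silvestre, "Geometric reduced-attitude tracking under a time-varying conic constraint via smooth reference-shaping," arXiv:2607.00793, 2026.

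[8] A. Isaly, M. Ghanbarpour, R. G. Sanfelice, and W. E. Dixon, "On the feasibility and continuity of feedback controllers defined by multiple control barrier functions," *IEEE Trans. Autom. Control*, 2024.

[9] Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," *Geom. Funct. Anal.*, vol. 27, no. 6, pp. 1367–1377, 2017.

[10] A. Glazyrin, R. Karasev, and A. Polyanskii, "Covering by planks and avoiding zeros of polynomials," arXiv:2112.05382, 2021.

[11] M. Ritoré and A. Ros, "Stable constant mean curvature tori and the isoperimetric problem in three space forms," *Comment. Math. Helv.*, vol. 67, pp. 293–305, 1992.

[12] A. Akopyan, A. Hubard, and R. Karasev, "Lower and upper bounds for the waists of different spaces," arXiv:1612.06926, 2016.

[13] P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width," *J. Combin. Theory Ser. B*, vol. 58, pp. 22–33, 1993.

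[14] R. A. Horn, "On Fenchel's theorem," *Amer. Math. Monthly*, vol. 78, pp. 380–381, 1971.

[15] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

[16] J. M. Ball and R. D. James, "Fine phase mixtures as minimizers of energy," *Arch. Ration. Mech. Anal.*, vol. 100, pp. 13–52, 1987.

[17] A. P. Calderón and A. Zygmund, "Singular integrals and periodic functions," *Studia Math.*, vol. 14, pp. 249–271, 1954.

[18] B. Fuglede, "Stability in the isoperimetric problem for convex or nearly spherical domains in $\mathbb R^n$," *Trans. Amer. Math. Soc.*, vol. 314, pp. 619–638, 1989.
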